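\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\nDelta}{\overline{\Delta}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{proper}{Property}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem*{ntn*}{Notation}

\title{A short derivation of the Noble--Rajkowski score function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem behind the Noble--Rajkowski score
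function for Bayesian clustering. It uses no conjugacy, no Stirling formula and
no rate of convergence, and it applies to every base measure with full support.
It also gives the limit for every prior on the mixture weights, and so
identifies a condition that is missing from the original statement.
\end{abstract}

\section{Introduction}

A Bayesian mixture model ranks the clusterings of a dataset by their posterior
probabilities. For a large sample one hopes to replace this ranking by a simple
criterion that is free of hyperparameters. One way to find such a criterion is
to fix a partition of the observation space, use it to cluster an independent
sample, and compute the exponential rate of the unnormalised posterior
probability of the result.

\citet{R} did this for the Dirichlet process mixture of Gaussians with a known
covariance matrix. \citet{NR}, cited below as NR, treated unknown covariance
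matrices and a general prior on the weights, and built a score function from the
limit. Up to sign and an additive constant, their limit is the cost function of
Gaussian \emph{cross-entropy clustering} \citep{TS}. Related entropy criteria
arise in the mean-field analysis of \citet{MC}.

The only proof of the theorem of NR that we know is the original one. For the
likelihood it starts from the closed form of the Normal-inverse-Wishart marginal
density, derives the asymptotics of the multivariate Gamma function, and
controls the exponents by the Law of the Iterated Logarithm. For the prior it
introduces an infinite measure and compares two sequences of $L^n$ norms. In
this article each of the two parts is replaced by a direct upper and lower
bound.

\subsection{Contribution and Results}

Let $\cI_n^\cA$ be the clustering of an independent sample
$X_{1:n}=(X_1,\ldots,X_n)$ from $P$ given by a finite partition $\cA$ of $\R^d$.
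Write $\cP_{\nu,n}$ for the prior on clusterings, $f$ for the likelihood and
$\bV_P(A)$ for the covariance matrix of $P$ conditioned on $A$. The main result
of NR is their Proposition~3, which rests on their Propositions~4 and~5 and
Theorem~3.8. In corrected form, it says that almost surely
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\sqrt[n]{\cP_{\nu,n}(\cI_n^\cA)\,f(X_{1:n}\mid\cI_n^\cA)}
=(2\pi e)^{-d/2}\exp\{\nDelta_P(\cA)\},
\end{equation}
where
\begin{equation}\label{eq:delta}
\nDelta_P(\cA)=-\frac12\sum_{A\in\cA}P(A)\ln\det\bV_P(A)
+\sum_{A\in\cA}P(A)\ln P(A).
\end{equation}

Two corrections are involved, and neither changes the score function.
First, the printed statement has the factor $n$ in place of $(2\pi e)^{-d/2}$.
(The computation in NR also ends with a constant, in their (3.26), but omits the
power of $\pi$ present in their (3.11).)
Second, the result is asserted for every prior $\nu$ on the weights, and in that
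generality it is false (Example~\ref{ex:geom}). Theorem~\ref{thm:main} gives the
limit for every $\nu$. When $\nDelta_P(\cA)$ is finite, it shows that
\eqref{eq:main} holds exactly if $\nu$ allows weights arbitrarily close to
$(P(A))_{A\in\cA}$. The Dirichlet process always does.

The tools are classical. The guiding idea is Laplace's principle, that the
$n$-th root of the integral of an $n$-th power tends to the maximum of the
function. NR use it for the prior, and the inequality \eqref{eq:mass} below is
essentially their (3.36). Bounding a marginal likelihood from below by Fatou's
lemma is a standard step in the theory of posterior consistency
\citep{S,BSW}, and our upper bound on it is the usual Gaussian maximum
likelihood computation. What we add is the observation that these tools,
together with the comparison of exponents \eqref{eq:sandwich}, are enough to
prove the whole theorem.

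\section{The model and the support of the weights}

\subsection{Basic definitions}

\begin{ntn*}
We put $[n]=\{1,\ldots,n\}$. The symbol $|\cdot|$ stands for the size of a set
or the determinant of a matrix. We use the conventions $\ln0=-\infty$,
$0^{-a}=\infty$ for $a>0$, and $0\cdot\infty=0$.
\end{ntn*}

Let $\Theta$ be the set of pairs $\theta=(\mu,\Lambda)$, where $\mu\in\R^d$ and
$\Lambda$ is a positive definite $d\times d$ matrix, and let $g_\theta$ be the
density of $\mathcal N(\mu,\Lambda)$. The model has two ingredients.
\begin{itemize}
\item The \emph{base measure} $\Pi$ is a probability measure on $\Theta$ that
gives positive mass to every nonempty open set. The Normal-inverse-Wishart
distribution used by NR qualifies, since its density is positive.
\item The \emph{prior on the weights} $\nu$ is any probability measure on
sequences $p=(p_1,p_2,\ldots)$ with $p_j\geq0$ and $\sum_jp_j=1$. Finite
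mixtures are included by appending zeros.
\end{itemize}
Draw $p\sim\nu$ and $\theta_1,\theta_2,\ldots\sim\Pi$, all independently. Given
these, each observation independently receives the label $j$ with probability
$p_j$ and is then drawn from $g_{\theta_j}$. Observations with equal labels form
a cluster. (NR group by equal parameters, which for their base measure is almost
surely the same.)

Let $\cI=\{I_1,\ldots,I_K\}$ be a partition of $[n]$. The labels produce $\cI$
exactly when there is an injection $\psi\colon[K]\to\N$ such that all members of
$I_k$ have the label $\psi(k)$, for each $k$. Different injections give disjoint
events, so the prior probability of $\cI$ is
\begin{equation}\label{eq:prior}
\cP_{\nu,n}(\cI)=\E_\nu\sum_{\psi}\prod_{k=1}^Kp_{\psi(k)}^{|I_k|}.
\end{equation}
Here and below $\psi$ runs over the countable set of injections $[K]\to\N$.
Distinct clusters have independent parameters, so the density of the data given
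$\cI$ is
\begin{equation}\label{eq:lik}
f(\bx\mid\cI)=\prod_{k=1}^Kf_{|I_k|}\big((x_i)_{i\in I_k}\big),
\qquad
f_r(u_1,\ldots,u_r)=\int_\Theta\prod_{i=1}^rg_\theta(u_i)\,d\Pi(\theta).
\end{equation}
The posterior probability of $\cI$ is proportional to
$\cP_{\nu,n}(\cI)f(\bx\mid\cI)$.

\subsection{The support of the weights}

\begin{dfn}
Write $p_\psi=(p_{\psi(1)},\ldots,p_{\psi(K)})$, where $p\sim\nu$. Let
$S_K(\nu)$ be the closure of the union of the supports of the random vectors
$p_\psi$. It is a nonempty compact subset of
$\{q\in[0,1]^K\colon\sum_kq_k\leq1\}$. For a probability vector
$\alpha=(\alpha_1,\ldots,\alpha_K)$ with positive entries, let
\[
G_\alpha(q)=\prod_{k=1}^Kq_k^{\alpha_k},
\qquad
M_\nu(\alpha)=\max_{q\in S_K(\nu)}G_\alpha(q).
\]
\end{dfn}

\begin{proper}\label{pr:M}
We have $M_\nu(\alpha)\leq\prod_k\alpha_k^{\alpha_k}$, with equality if and only
if $\alpha\in S_K(\nu)$.
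\end{proper}
\begin{proof}
For $q\in S_K(\nu)$ the weighted AM--GM inequality gives
$\prod_k(q_k/\alpha_k)^{\alpha_k}\leq\sum_kq_k\leq1$. Both inequalities are
equalities if and only if $q=\alpha$.
\end{proof}

\begin{exmp}\label{ex:dp}
In the Dirichlet process $p_k=B_k\prod_{j<k}(1-B_j)$, where the $B_j$ are
independent Beta variables. Thus $(p_1,\ldots,p_K)$ is a continuous function of
a random vector with support $[0,1]^K$, and it equals $\alpha$ at
$B_k=\alpha_k/(\alpha_k+\cdots+\alpha_K)$. Hence $\alpha\in S_K(\nu)$ for all
$K$ and $\alpha$. The same argument covers the Pitman--Yor process.
\end{exmp}

\section{The derivation}

We first state the theorem and reduce it to two deterministic propositions, one
for the likelihood and one for the prior. These are proved afterwards.

\subsection{The Induced Partition}

Let $X_1,X_2,\ldots$ be independent with distribution $P$ on $\R^d$.

\begin{dfn}
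A \emph{finite $P$-partition} is a family $\cA=\{A_1,\ldots,A_K\}$ of measurable
sets that, up to $P$-null sets, are disjoint and cover $\R^d$. The nonempty sets
among $J_{n,k}=\{i\leq n\colon X_i\in A_k\}$ almost surely form a partition of
$[n]$, the \emph{induced partition} $\cI_n^\cA$.
\end{dfn}

Cells of probability zero almost surely receive no observations, so we discard
them. We assume that $P$ has a finite second moment, which is precisely the
condition for all the matrices $\bV_P(A_k)$ in \eqref{eq:delta} to exist.

\begin{thm}\label{thm:main}
Let $\cA$ be a finite $P$-partition and let $\alpha_k=P(A_k)$. For every $\nu$,
almost surely
\begin{equation}\label{eq:general}
\lim_{n\to\infty}\sqrt[n]{\cP_{\nu,n}(\cI_n^\cA)\,f(X_{1:n}\mid\cI_n^\cA)}
=M_\nu(\alpha)\prod_{k=1}^K\big|2\pi e\,\bV_P(A_k)\big|^{-\alpha_k/2}.
\end{equation}
In particular, \eqref{eq:main} holds if $\alpha\in S_K(\nu)$. When
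$\nDelta_P(\cA)$ is finite, this condition is also necessary.
\end{thm}

\begin{proof}
Let $n_k=|J_{n,k}|$. Apply the Strong Law of Large Numbers to
$\mathbf 1_{A_k}(X_i)$, $X_i\mathbf 1_{A_k}(X_i)$ and
$X_iX_i^t\mathbf 1_{A_k}(X_i)$. Almost surely, for each $k$, we get that
$n_k/n\to\alpha_k$, that the empirical mean of the observations in $A_k$
converges, and that their empirical covariance matrix tends to $\bV_P(A_k)$.
Proposition~\ref{pr:lik}, applied to the successive observations in each cell,
gives
\[
\sqrt[n]{f(X_{1:n}\mid\cI_n^\cA)}
=\prod_{k=1}^K\Big(f_{n_k}\big((X_i)_{i\in J_{n,k}}\big)^{1/n_k}\Big)^{n_k/n}
\longrightarrow\prod_{k=1}^K\big|2\pi e\,\bV_P(A_k)\big|^{-\alpha_k/2}.
\]
Together with Proposition~\ref{pr:prior} this yields \eqref{eq:general}. The
last two claims follow from Property~\ref{pr:M}.
\end{proof}

\subsubsection{Auxiliary propositions}

\begin{prop}\label{pr:lik}
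Let $u_1,u_2,\ldots\in\R^d$ satisfy
\[
m_r:=\frac1r\sum_{i\leq r}u_i\to m,
\qquad
V_r:=\frac1r\sum_{i\leq r}(u_i-m_r)(u_i-m_r)^t\to V.
\]
Then $\sqrt[r]{f_r(u_1,\ldots,u_r)}\to L:=|2\pi eV|^{-1/2}\in(0,\infty]$.
\end{prop}

\begin{proof}
Multiplying the Gaussian densities in \eqref{eq:lik}, we get
$f_r=\int(h_r)^r\,d\Pi$, where
\[
h_r(\mu,\Lambda)=|2\pi\Lambda|^{-1/2}
\exp\Big\{-\tfrac12\tr(\Lambda^{-1}V_r)
-\tfrac12(m_r-\mu)^t\Lambda^{-1}(m_r-\mu)\Big\}.
\]
The functions $h_r$ converge pointwise to the continuous function $h$ given by
the same formula with $m,V$ in place of $m_r,V_r$.

\smallskip
\noindent\textit{Upper bound.}
The eigenvalues of $\Lambda^{-1}V_r$ are nonnegative. Multiplying the
inequalities $\lambda\leq e^{\lambda-1}$ over them gives
$|V_r|/|\Lambda|\leq\exp\{\tr(\Lambda^{-1}V_r)-d\}$. Hence
$h_r\leq|2\pi eV_r|^{-1/2}$ on $\Theta$, and
$\sqrt[r]{f_r}\leq|2\pi eV_r|^{-1/2}\to L$.

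\smallskip
\noindent\textit{Lower bound.}
Let $0<c<L$. For $\Lambda=V+\varepsilon\,\mathrm{Id}$ we have
$\tr(\Lambda^{-1}V)\leq d$, so $h(m,\Lambda)\geq|2\pi e\Lambda|^{-1/2}>c$ when
$\varepsilon>0$ is small. The open set $\{h>c\}$ is therefore nonempty and has
positive $\Pi$-measure. On this set $(h_r/c)^r\to\infty$, so $f_r/c^r\to\infty$
by Fatou's lemma. Thus $\sqrt[r]{f_r}>c$ for all large $r$.
\end{proof}

With Property~\ref{pr:M}, the next proposition is the corrected form of
Theorem~3.8 of NR.

\begin{prop}\label{pr:prior}
Let $\cI_n=\{I_{n,1},\ldots,I_{n,K}\}$ be partitions of $[n]$ with
$|I_{n,k}|/n\to\alpha_k>0$ for each $k$. Then
$\sqrt[n]{\cP_{\nu,n}(\cI_n)}\to M:=M_\nu(\alpha)$. If $M=0$, then
$\cP_{\nu,n}(\cI_n)=0$ for all large $n$.
\end{prop}

\begin{proof}
Put $n_k=|I_{n,k}|$, $a_n=\min_k(n_k-1)/\alpha_k$ and $b_n=\max_kn_k/\alpha_k$.
Then $a_n/n\to1$ and $b_n/n\to1$, and we take $n$ so large that $a_n>0$. Since
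$a_n\alpha_k+1\leq n_k\leq b_n\alpha_k$, every $q\in[0,1]^K$ satisfies
\begin{equation}\label{eq:sandwich}
G_\alpha(q)^{b_n}\leq\prod_{k=1}^Kq_k^{n_k}\leq G_\alpha(q)^{a_n}\prod_{k=1}^Kq_k.
\end{equation}

\noindent\textit{Upper bound.}
Almost surely $G_\alpha(p_\psi)\leq M$ for all $\psi$, and
\begin{equation}\label{eq:mass}
\sum_\psi\prod_{k=1}^Kp_{\psi(k)}\leq\Big(\sum_jp_j\Big)^K=1.
\end{equation}
So \eqref{eq:prior} and \eqref{eq:sandwich} give
$\cP_{\nu,n}(\cI_n)\leq M^{a_n}$. This also settles the case $M=0$.

\smallskip
\noindent\textit{Lower bound.}
Let $0<c<M$. The set $\{G_\alpha>c\}$ is open in $[0,1]^K$ and meets $S_K(\nu)$,
so $\delta:=\nu\big(G_\alpha(p_\psi)>c\big)>0$ for some $\psi$. Keeping only
this term in \eqref{eq:prior} and using \eqref{eq:sandwich}, we get
$\cP_{\nu,n}(\cI_n)\geq\delta c^{b_n}$.

\smallskip
The $n$-th roots of the two bounds tend to $M$ and $c$ respectively, and $c<M$
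was arbitrary.
\end{proof}

\section{The role of the assumptions}

The proof is now complete. The two examples of this section explain the form in
which the theorem was stated. The first shows that the limit does depend on the
prior on the weights.

\begin{exmp}\label{ex:geom}
Let $\nu$ be the point mass at $p=(2^{-j})_{j\geq1}$ and let $\cA=\{\R^d\}$.
Then $\cP_{\nu,n}(\cI_n^\cA)=\sum_j2^{-jn}=1/(2^n-1)$. Its $n$-th root tends to
$1/2$, whereas Theorem~3.8 of NR predicts $1$. The step that fails is their
(3.37), where an essential supremum is identified with a supremum.
\end{exmp}

NR assume that $\cA$ is finite in the two propositions from which their
Proposition~3 is deduced, but do not repeat this in its statement. The
assumption cannot simply be dropped.

\begin{exmp}\label{ex:inf}
Let $d=1$ and let $\Pi$ be Normal-inverse-Wishart. Then $1/\Lambda$ has a Gamma
distribution, so all its moments are finite. As $g_\theta\leq\Lambda^{-1/2}$,
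dominated convergence shows that each density $f(\cdot\mid\cI)$ vanishes at
infinity. We can therefore choose numbers $t_j$ with $t_{j+1}>t_j+1$ such that,
for $n=4^j$ and every partition $\cI$ of $[n]$,
\[
f(\bx\mid\cI)\leq j^{-n}\quad\text{whenever }\max_{i\leq n}x_i\geq t_j.
\]
Let $P$ spread mass $2^{-j}$ uniformly over $A_j=[t_j,t_j+1]$, and let
$\cA=\{A_1,A_2,\ldots\}$. Then $\nDelta_P(\cA)=\frac12\ln12-2\ln2$ is finite.
The first $4^j$ observations all miss $A_j$ with probability at most
$\exp(-2^j)$, so by the Borel--Cantelli lemma this almost surely happens for
only finitely many $j$. Along $n=4^j$ the root in \eqref{eq:main} is then
eventually at most $1/j$. Hence \eqref{eq:main} fails for every $\nu$.
\end{exmp}

\section{Discussion}

We obtained the limit behind the Noble--Rajkowski score function without
evaluating either of the integrals that define the posterior. Both priors enter
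the argument only through their supports, which explains why no hyperparameter
appears in $\nDelta_P$. The priors were fixed throughout, so the adaptive model
of NR, in which the base measure changes with $n$, is outside the scope of
Theorem~\ref{thm:main}. In view of Example~\ref{ex:inf}, a natural next question
is which tail conditions on $P$ and $\nu$ make \eqref{eq:main} valid for
countable partitions.

\end{document}
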